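# Learning under Random Censorship: The Minimax Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A duration $Y$ is to be predicted from $X\in\mathbb R^d$ in the least squares sense, using $n$ observations that are right censored by a variable whose law depends on $X$ in an unknown way. Ausset, Clémençon and Portier proved an excess risk bound of order $n^{-1/2}+(\log n/n)^{2/(d+2)}$ for this problem. We determine the optimal bound in their model. For Hölder smoothness $s$, a finite class $\mathcal F$, confidence $1-\eta$ and $v=\log(4|\mathcal F|/\eta)\le n$, the minimax excess risk is, up to constants,
$$\frac vn+\Big(\frac v{n^2}\Big)^{\frac{2s}{2s+d}}+\Big(\frac v{n^{3+s/(s+d)}}\Big)^{\frac s{s+d}}.$$
The three terms come from single observations, close pairs and close triples. If the observed duration has a bounded density, the last term becomes $(v/n^3)^{2s/(s+2d)}$, and this is also optimal. The upper bounds extend to VC type classes, with $v$ of order $\log n$. In the original case $s=2$, the uncensored rate $1/n$ is attainable for finite classes exactly when $d\le4$.

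## 1. Introduction

Least squares regression seeks a rule $f$ with small quadratic risk $R(f)$. Given a finite class $\mathcal F$ and $n$ complete bounded observations, one can build a rule whose risk exceeds $\min_{\mathcal F}R$ by order $v/n$ with probability $1-\eta$, where $v=\log(4|\mathcal F|/\eta)$. This order is optimal (Tsybakov, 2003; Audibert, 2007).

In survival analysis, one observes instead $n$ independent copies of $(X,\tilde Y,\delta)$, where $\tilde Y=\min\{Y,C\}$, $\delta=\mathbb I\{Y\le C\}$ and $C$ is a censoring time. Ausset, Clémençon and Portier (2019), hereafter ACP, weight the uncensored observations using a kernel Kaplan-Meier estimator with bandwidth $h$, and minimize the weighted risk over a VC type class. Their main theorem bounds the excess risk by a multiple of
$$\sqrt{\frac{\log(2/\eta)}n}+\frac{|\log(\eta h^{d/2})|}{nh^d}+h^2.\tag{1}$$
The best bandwidth gives the order $n^{-1/2}+(\log n/n)^{2/(d+2)}$.

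This paper replaces (1) by the optimal bound. For smoothness $s>0$, define $\varepsilon_n(v)$ by
$$\varepsilon_n(v)^2=\max\Big\{\frac vn,\ \Big(\frac v{n^2}\Big)^{\frac{2s}{2s+d}},\ r_n(v)\Big\},\tag{2}$$
where
$$r_n(v)=\begin{cases}\big(v/n^{3+s/(s+d)}\big)^{s/(s+d)}&\text{in the general model,}\\ \big(v/n^3\big)^{2s/(s+2d)}&\text{in the bounded-density model.}\end{cases}$$
Both models are defined below. We construct a rule with excess risk of order $\varepsilon_n(v)^2$ and prove that no rule does better in the worst case. For rules that must belong to $\mathcal F$, the optimal order is $\varepsilon_n(v)$. The bounds match in $n$, $|\mathcal F|$ and $\eta$, with no logarithmic gap.

The three terms have a simple origin. Accuracy $\varepsilon$ requires resolving the censoring mechanism at distance $\varepsilon^{1/s}$. When this is below the typical spacing $n^{-1/d}$, only observations with an unusually close neighbour help, which gives the second term. Moreover, small joint oscillations in time of the two subsurvival functions can shift the cumulative hazard at first order. Measuring the effect of this shift on the risk takes three close observations, which gives the third term.

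Section 2 sets out the framework and constructs bias-corrected censoring weights. Section 3 gives the generalization bounds, Section 4 the matching lower bounds, and Section 5 some closing remarks. The proofs are in the Appendix.

## 2. Background - Preliminaries

We write $a\lesssim a'$ or $a=O(a')$ for a bound up to a factor depending only on $d$ and the constants $s,L,b,B,\tau$ below. Let $\mathcal H_{s,L}$ be the set of functions on $\mathbb R^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of top order being $(s+1-\lceil s\rceil)$-Hölder with constant $L$. Throughout, $L\ge1\ge b>0$.

### 2.1 The Statistical Framework

Let $X$ have Lebesgue density $g$, and put
$$\mu(I\mid x)=g(x)\,\mathbb P\{\tilde Y\in I\mid X=x\},\qquad \nu(I\mid x)=g(x)\,\mathbb P\{\tilde Y\in I,\delta=0\mid X=x\}.$$
Set $H(u,x)=\mu((u,\infty)\mid x)$ and $H_0(u,x)=\nu((u,\infty)\mid x)$.

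**Assumption 1.** The variables $Y$ and $C$ are positive and conditionally independent given $X$, and $\mathbb P\{Y=C\}=0$.

**Assumption 2.** For every $u\ge0$, both $H(u,\cdot)$ and $H_0(u,\cdot)$ lie in $\mathcal H_{s,L}$. In particular $g=H(0,\cdot)\le L$.

**Integration domain.** As in ACP, the risk is computed on a known Borel set $\mathcal K$. Write
$$P_{\mathcal K}\varphi=\mathbb E[\varphi(Y,X)\mathbb I\{(Y,X)\in\mathcal K\}],\qquad\|\varphi\|^2=P_{\mathcal K}\varphi^2,\qquad R(f)=P_{\mathcal K}\ell_f,$$
where $\ell_f(y,x)=(y-f(x))^2$. The function $f^\star(x)=\mathbb E[Y\mid X=x,(Y,X)\in\mathcal K]$ satisfies $R(f)-R(f^\star)=\|f-f^\star\|^2$.

**Assumption 3.** For $(y,x)\in\mathcal K$ and $f\in\mathcal F$, we have $H(y,x)\ge b$ and $|y-f(x)|\le B$.

Assumptions 1–3 define the *general model*. With $s=2$ it contains the model of ACP, whose proofs also take survival functions equal to one at the origin. Our $b$ is their $b^3$. Adding the next assumption gives the *bounded-density model*.

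**Assumption 4.** We have $\mathcal K\subset(0,\tau]\times\mathbb R^d$, and each $\mu(\cdot\mid x)$ has a density bounded by $L$ on $(0,\tau]$.

Assumption 6 of ACP can be read as a bound on $H$ and $H_0$, or as a bound on their densities in time. We therefore solve the problem in both models.

**Weighted risk.** We first remove ties. Attach an independent uniform variable to each time and order the pairs lexicographically. Since $Y\ne C$, this leaves $\delta$ unchanged and can be done on the observed data. The new subsurvival function is $(1-z)H(u-,x)+zH(u,x)$, and likewise for $H_0$. Assumptions 2 and 3 persist, because $\mathcal H_{s,L}$ is convex and closed under pointwise limits. From now on all conditional laws of times are atomless, and intervals refer to this order.

Conditional independence gives
$$\Lambda(t,x):=\int_{u\le t}\frac{\nu(du\mid x)}{H(u,x)}=-\log\mathbb P\{C>t\mid X=x\}.$$
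Let $P_1$ be the law of $(\tilde Y,X)$ restricted to $\{\delta=1,(\tilde Y,X)\in\mathcal K\}$. Then $dP_{\mathcal K}=w\,dP_1$ with $w=e^\Lambda$, and $0\le\Lambda\le L/b$ on $\mathcal K$.

**Related work.** Censoring weights were studied by Robins and Rotnitzky (1992) and Stute (1993), and nonasymptotically by ACP and Goldberg (2019). Doubly robust losses (Rubin and van der Laan, 2007) reduce the effect of estimating the weights. They give oracle rates when a product of two nuisance errors is small; see Foster and Syrgkanis (2023) and, for censored outcomes, Sandqvist (2024). Our assumptions do not supply such a product. The censoring hazard rate need not exist, and the relevant outcome regression need not be smooth, since $\mathcal K$ is arbitrary. Ying (2023) discusses the cross-integral remainder that replaces the product in continuous time.

Higher-order corrections and lower bounds for scalar functionals with missing data were developed by Robins et al. (2008, 2009). For $v=1$, the second term of (2) is their squared rate with smoothness indices $0$ and $s$. Kennedy et al. (2024) obtain a related two-regime rate for conditional treatment effects. To our knowledge, the third regime in (2) and the minimax excess risk in this model are new.

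Several of our tools are borrowed. Undersmoothing on separate subsamples follows Newey and Robins (2018). Discarding products of high-frequency terms is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). The clipping argument is that of Catoni (2012). Midpoints and quadratic offsets come from Audibert (2007), Liang et al. (2015) and Mendelson (2019). The lower bound uses hidden signs, as in Birgé and Massart (1995), and random sequences constructed by Jakobsen (2015) and Gravin et al. (2022).

### 2.2 Preliminary Results

We now construct an estimate of $w$ with small bias. Its variance is allowed to diverge.

Fix $1\le v\le n$ and let $\varepsilon=\varepsilon_n(v)\le1$. Put $T=n^{s/(s+d)}$ in the general model and $T=1/\varepsilon$ in the bounded-density model. Definition (2) is equivalent to
$$N:=\frac v{\varepsilon^2}=\min\big\{n,\ n^2\varepsilon^{d/s},\ n^3\varepsilon^{2d/s}T\big\}.\tag{3}$$
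The number $N$ acts as an effective sample size.

**Subsamples.** View the data as the start of an infinite i.i.d. sequence. Take five consecutive stretches $S_1,\dots,S_5$ whose lengths are independent Poisson variables of mean $\bar n=n/10$. They form independent Poisson processes. By Chernoff's bound, they use more than $n$ observations with probability at most $e^{-n/6}$.

Let $\mathcal Q_k$ be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-k}$. Let $K_k$ be the kernel of the $L_2$ projection onto functions that are polynomials of degree less than $s$ on each cube. Define
$$\hat\mu^{(j)}_k(I\mid x)=\frac1{\bar n}\sum_{i\in S_j}K_k(x,X_i)\,\mathbb I\{\tilde Y_i\in I\},$$
and define $\hat\nu^{(j)}_k$ in the same way with an extra factor $1-\delta_i$.

**Pilot estimates.** Let $k_1$ be the largest integer with $2^{-2k_1s}\ge\varepsilon$, and put $\lambda=\bar n2^{-k_1d}$. Suppose the cube of $\mathcal Q_{k_1}$ containing $x$ holds at most $2L\lambda$ points of $S_1$. Then let

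- $\hat H(u,x)$ be $\hat\mu^{(1)}_{k_1}((u,\infty)\mid x)$, truncated to $[b,L]$;
- $\hat\Lambda(t,x)$ be $\int_{u\le t}\hat\nu^{(1)}_{k_1}(du\mid x)/\hat H(u,x)$, truncated to $[0,L/b]$.

Otherwise set $\hat H=b$ and $\hat\Lambda=0$.

**Scales.** Let $k_0$ be the smallest integer with $2^{k_0d}\ge n$. Let $k_*$ be the smallest integer $k\ge k_0$ with $2^{-ks}\le\varepsilon$, and put $\rho=2^{k_*d}/n$. If $k_*=k_0$, set $J=0$. Otherwise let $J$ be the largest integer with $2^J\le\min\{T,\rho\}$. For $0\le j<J$, put
$$k(j)=\max\Big\{k_0,\ \Big\lceil k_*-\frac{2(J-j)}{d+2s}\Big\rceil\Big\}.$$
Finally, let $k_2$ be the largest integer with $n2^{-k_2d}\ge2^J$. The cubes $V\in\mathcal Q_{k_2}$ are called *blocks*.

**Time partitions.** Each block carries nested partitions $\mathcal D_0,\dots,\mathcal D_J$ of the time axis, where $\mathcal D_j$ has at most $2^j$ intervals and $\mathcal D_0$ is trivial. In the general model, $\mathcal D_j$ is cut at the times of the first $2^j-1$ points of $S_2$ in the block, or of all of them if there are fewer. In the bounded-density model, for $j\geq1$, it is cut at $\tau i2^{1-j}$, $1\le i\le2^{j-1}$.

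**Corrected weights.** Fix $(t,x)\in\mathcal K$ and use the partitions of the block containing $x$. For signed measures $\chi,\chi'$, put
$$G(\chi,\chi')=\iint\frac{\mathbb I\{u\le t,\ u<u'\}}{\hat H(u,x)^2}\,\chi(du)\,\chi'(du').$$
Write $G=\sum_{j=0}^JG_j$, where $G_j$ integrates over the pairs $(u,u')$ for which $j$ is the last level at which they share an interval. With $\hat\nu_k=\hat\nu_k^{(3)}(\cdot\mid x)$ and $\hat\mu_k=\hat\mu_k^{(4)}(\cdot\mid x)$, define
$$\hat G=G(\hat\nu_{k_*},\hat\mu_{k_*})-\sum_{j<J}G_j\big(\hat\nu_{k_*}-\hat\nu_{k(j)},\ \hat\mu_{k_*}-\hat\mu_{k(j)}\big),\tag{4}$$
$$\tilde\Lambda=2\int_{u\le t}\frac{\hat\nu_{k_*}(du)}{\hat H(u,x)}-\hat G,\qquad\hat w(t,x)=e^{\hat\Lambda}\big(1+\tilde\Lambda-\hat\Lambda\big).$$
These formulas expand $1/H$ and $e^\Lambda$ to first order around the pilots. The sum in (4) removes products of two fine spatial fluctuations at coarse time scales, where they have large variance and small mean.

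**Proposition 1.** *In either model there is a function $0\le\Delta(x)\le2$, depending on the data only through $S_1$, such that:*

1. *$|\mathbb E[\hat w(t,x)\mid S_1,S_2]-w(t,x)|\lesssim\Delta(x)$ on $\mathcal K$;*
2. *$\mathbb E[\hat w(t,x)^2\mid S_1]\lesssim n/N$ on $\mathcal K$;*
3. *$\|\Delta\|\lesssim\varepsilon$ with probability at least $1-e^{-v}$.*

## 3. Generalization Bounds for Corrected Risk Minimizers

The weights $\hat w$ can be large, so we clip the contribution of each block. Let $[a]_z$ denote $a$ truncated to $[-z,z]$, and set
$$Z_V(\varphi)=\frac1{\bar n}\sum_{i\in S_5,\ X_i\in V}\delta_i\,(\hat w\,\varphi\,\mathbb I_{\mathcal K})(\tilde Y_i,X_i),\qquad\hat P_z\varphi=\sum_V[Z_V(\varphi)]_z.$$

**Proposition 2.** *There is a constant $M_0\lesssim1$ with the following property. Let $z>0$, and let $\Phi$ be a set of at most $e^{3v}$ Borel functions bounded on $\mathcal K$. With probability at least $1-3e^{-v}$, every $\varphi\in\Phi$ satisfies*
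$$|\hat P_z\varphi-P_{\mathcal K}\varphi|\le M_0\Big(\varepsilon\|\varphi\|+\frac{\|\varphi\|^2}{Nz}\Big)+4zv.$$

The first two terms shrink with $\|\varphi\|$, which is what allows fast rates. For a finite class $\mathcal F$, let $\bar{\mathcal F}=\{(f+f')/2:f,f'\in\mathcal F\}$ and $z_0=360M_0B^2/N$. Define
$$\hat f_n\in\operatorname*{argmin}_{\bar f\in\bar{\mathcal F}}\ \max_{f\in\mathcal F}\ \hat P_{z_0}\Big(\ell_{\bar f}-\ell_f+\frac{(\bar f-f)^2}{20}\Big),\qquad\check f_n\in\operatorname*{argmin}_{f\in\mathcal F}\hat P_{1/(N\varepsilon)}\,\ell_f.$$
If $v>n/6$, or if the subsamples need more than $n$ observations, both rules return a fixed element of $\mathcal F$.

**Theorem 3.** *In either model, let $\mathcal F$ be finite, $\eta\in(0,1)$ and $v=\log(4|\mathcal F|/\eta)$. Each of the bounds*
$$R(\hat f_n)-\min_{\mathcal F}R\lesssim\varepsilon_n(v)^2,\qquad R(\check f_n)-\min_{\mathcal F}R\lesssim\varepsilon_n(v)$$
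*holds with probability at least $1-\eta$.*

The class need not be convex, smooth or contain $f^\star$. The complexity assumption of ACP is covered by discretization.

**Corollary 4.** *Suppose that $\{\ell_f\mathbb I_{\mathcal K}:f\in\mathcal F\}$ can be covered by $(a_0/r)^{v_0}$ balls of $L_2(Q)$-radius $r$, for every probability measure $Q$ and every $r\in(0,1)$. For $n\ge2$, apply the two rules to a suitable finite subset of $\mathcal F$, depending only on $\mathcal F$, $\mathcal K$ and $n$. Then the bounds of Theorem 3 hold relative to $\inf_{\mathcal F}R$, with*
$$v=v_0\log(a_0n)+\log(4/\eta).$$

If $\mathcal F$ is convex, then $\hat f_n$ belongs to $\mathcal F$.

## 4. Optimality of the Bounds

The *core* of a cube is the concentric cube with half its side. The next result provides laws with different regression functions that censored data cannot tell apart.

**Proposition 5.** *In either model there are $L_0,b_0,c_0>0$, depending only on $(s,d)$, with the following property. Let $q$ be a power of $2^d$ with $1\le q\le v\le n$, let $0<\gamma\le c_0\varepsilon_n(v)$, and let $\zeta>0$. Split $[0,1]^d$ into $q$ equal cubes $U_i$.*

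*There is a finite union of boxes $\mathcal K=A\times\mathcal X\subset(0,5]\times[0,1]^d$ such that $\mathcal X\cap U_i$ lies in the core of $U_i$ and has volume $8^{-d}/q$. For each $\theta\in\{\pm1\}^q$ there is a finitely supported prior on the model with constants $(L,b,\tau)=(L_0,b_0,5)$, such that:*

1. *Every law in its support satisfies $f^\star=5/2+\gamma\theta_i$ and $g(x)\mathbb P\{Y\in A\mid X=x\}\ge1/40$ on $\mathcal X\cap U_i$.*
2. *The mixture law $\mathbb P_\theta$ of the $n$ observations is within total variation distance $\zeta$ of a law $\mathbb Q_\theta$, and $\mathrm{KL}(\mathbb Q_\theta,\mathbb Q_{\theta'})\le v/(100q)$ whenever $\theta$ and $\theta'$ differ in one coordinate.*

**Theorem 6.** *Consider either model with $L\ge L_0$, $b\le b_0$, $B\ge4$ and $\tau\ge5$. Let $n\ge1$, $F\ge2$, $\eta\in(0,1/8]$ and $v=\log(4F/\eta)$. There are a domain $\mathcal K$ and a class $\mathcal F$ with $|\mathcal F|\le F$ such that every rule $\hat f$, possibly randomized and valued outside $\mathcal F$, satisfies*
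$$\mathbb P\Big\{R(\hat f)-\min_{\mathcal F}R\ge c\min\{1,\varepsilon_n(v)^2\}\Big\}>\eta$$
*under some law of the model for which $f^\star\in\mathcal F$. Here $c=c(s,d)>0$.*

*There is also a class of at most $F$ functions such that every rule valued in that class has, under some law of the model, excess risk at least $c\min\{1,\varepsilon_n(v)\}$ with probability greater than $\eta$.*

Both parts of Theorem 3 are therefore optimal. By (3), for $v\le n$, censoring leaves the order $v/n$ unchanged exactly when $v\gtrsim n^{1-2s/d}$.

For $s=2$ and bounded $v$, the minimax excess risk in the general model is
$$n^{-1}\quad(d\le4),\qquad n^{-8/(d+4)}\quad(d=5,6),\qquad n^{-(6d+16)/(d+2)^2}\quad(d\ge7).$$
The table compares the exponents $a$ in the rates $n^{-a}$.

| $d$ | 1, 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Bound (1) | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 | 1/5 | 1/6 |
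| Minimax, general | 1 | 1 | 1 | 8/9 | 4/5 | 58/81 | 16/25 | 19/36 |
| Minimax, bounded density | 1 | 1 | 1 | 8/9 | 4/5 | 8/11 | 2/3 | 6/11 |

The same results give sharp rates for nonparametric classes.

**Corollary 7.** *Take constants as in Theorem 6. Consider domains $\mathcal K\subset(0,5]\times[0,1]^d$ and laws for which $f^\star-5/2$ agrees on $\mathcal K$ with an element of $\mathcal H_{\beta,1}$. For fixed $\beta>0$ and $\eta\le1/8$, the minimax order of $R(\hat f)-R(f^\star)$ at confidence $1-\eta$, over the worst such domain, is*
$$n^{-\frac2{2+d/\beta}}+n^{-\frac4{2+d/\beta+d/s}}+n^{-\frac{6+2s/(s+d)}{2+d/\beta+2d/s}}$$
*in the general model. In the bounded-density model, the last term is replaced by $n^{-6/(1+d/\beta+2d/s)}$.*

## 5. Conclusion

At accuracy $\varepsilon$, a censored sample of size $n$ is worth $N$ complete observations, with $N$ given by (3). This determines the minimax excess risk in the model of ACP and improves the exponent of their bound in every dimension.

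The improvement is obtained with a new learning rule, and we make no new claim about the Kaplan-Meier risk minimizer itself. Our rule is tuned with the model constants, and we have not studied adaptation or practical performance. Optimality is among bounds that hold uniformly over the domain, as (1) does. The domains in Proposition 5 have many components, and a particular simple domain may allow faster rates.

## Appendix A. Auxiliary Lemmas

For a signed measure $\chi$ on the time axis, let $|\chi|$ be its total variation norm and let $\|\chi\|_*=\sup_I|\chi(I)|$, the supremum being over intervals. For a function $a$, let $\|a\|_{BV}$ be its supremum norm plus its total variation. Let $\mu_k,\nu_k$ be the expectations of $\hat\mu_k^{(j)},\hat\nu_k^{(j)}$. We often omit the argument $x$.

**Lemma 8.** *We have $|\int a\,d\chi|\le2\|a\|_{BV}\|\chi\|_*$. Moreover, uniformly in $x$ and $k\ge0$,*
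$$|K_k|\lesssim2^{kd},\qquad|\mu_k|+|\nu_k|\lesssim1,\qquad\|\mu_k-\mu\|_*+\|\nu_k-\nu\|_*\lesssim2^{-ks}.$$

*Proof.* Write $a$ as a difference of two nonnegative monotone functions bounded by $\|a\|_{BV}$, and integrate over their level sets, which are intervals.

The kernel vanishes unless its arguments lie in the same cube. On a cube it equals $2^{kd}\sum_le_l(x)e_l(x')$, for a fixed number of uniformly bounded polynomials $e_l$. This gives the next two bounds. For the last, note that $\mu(I\mid\cdot)$ and $\nu(I\mid\cdot)$ lie in $\mathcal H_{s,2L}$ and that the projection reproduces their Taylor polynomials. ∎

**Lemma 9.** *Let $Z_1,\dots,Z_k$ be independent and square integrable, and let $z,t>0$. With probability at least $1-2e^{-t}$,*
$$\Big|\sum_i[Z_i]_z-\sum_i\mathbb EZ_i\Big|\le z^{-1}\sum_i\mathbb EZ_i^2+zt.$$

*Proof.* For all real $a$ we have $e^{[a]_1}\le1+a+a^2$. Hence $\mathbb Ee^{\pm[Z_i]_z/z}\le\exp(\pm\mathbb EZ_i/z+\mathbb EZ_i^2/z^2)$. Multiply these bounds and apply Markov's inequality. ∎

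**Lemma 10.** *For finite $\mathcal F$, some $f^\circ\in\bar{\mathcal F}$ satisfies $R(f^\circ)+\|f^\circ-f\|^2/10\le R(f)$ for all $f\in\mathcal F$.*

*Proof.* Let $f_1$ minimize $R$ on $\mathcal F$. Let $f^\circ$ minimize $R(\bar f)+\|\bar f-f_1\|^2/2$ over $\bar f=(f_1+f)/2$, $f\in\mathcal F$. The parallelogram identity gives $R((f_1+f)/2)\le R(f)-\|f-f_1\|^2/4$. Therefore
$$R(f^\circ)+\tfrac12\|f^\circ-f_1\|^2+\tfrac18\|f-f_1\|^2\le R(f).$$
Conclude with $a^2/2+a'^2/8\ge(a+a')^2/10$. ∎

**Lemma 11** (Gravin et al., 2022, Lemma 2.4; see also Jakobsen, 2015). *For every integer $D$ and every $\zeta'>0$, there are an integer $D'$ and random integers $1\le t_1<\dots<t_D\le D'$ with the following property. Any two subsequences of the same length have laws within total variation distance $\zeta'$.*

## Appendix B. Preliminary Results

**Lemma 12.** *We have $\|\hat H^{-1}\|_{BV}+\|\hat H^{-2}\|_{BV}\lesssim1$. There is an $S_1$-measurable function $\varepsilon\le\Delta\le2$, satisfying assertion 3 of Proposition 1, such that for $(t,x)\in\mathcal K$,*
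$$\sup_{u\le t}|\hat H(u,x)-H(u,x)|^2+|\hat\Lambda(t,x)-\Lambda(t,x)|^2\lesssim\Delta(x).\tag{5}$$

*Proof.* The cap on the number of pilot points bounds the variation of $\hat H$, which gives the first claim. For $Q\in\mathcal Q_{k_1}$, put
$$D_Q=1\wedge\sup_{x\in Q}\big(\|\hat\mu^{(1)}_{k_1}-\mu_{k_1}\|_*+\|\hat\nu^{(1)}_{k_1}-\nu_{k_1}\|_*\big),$$
and let $\Delta=D_Q^2+\varepsilon$ on $Q$.

If the cap is exceeded, the total mass of $\hat\mu^{(1)}_{k_1}$, averaged over $Q$, exceeds $2L$. That of $\mu_{k_1}$ is at most $L$, so $D_Q=1$. Whenever $D_Q=1$, (5) is trivial. Otherwise, since $H(u,x)\in[b,L]$ for $u\le t$, Lemma 8 gives $|\hat H-H|\lesssim D_Q+\sqrt\varepsilon$. Before truncation,
$$\hat\Lambda-\Lambda=\int_{u\le t}\frac{d(\hat\nu^{(1)}_{k_1}-\nu)}{\hat H}+\int_{u\le t}\Big(\frac1{\hat H}-\frac1H\Big)d\nu,$$
which obeys the same bound by Lemma 8. This proves (5).

By the form of $K_{k_1}$, the variable $\lambda D_Q$ is bounded by a fixed number of suprema over time of centred Poisson integrals. Their integrands are bounded and their total intensity is at most $L\lambda$. They have independent increments in time, so Doob's inequality and the Poisson moment generating function give
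$$\mathbb P\{D_Q>a\}\lesssim e^{-2c\lambda a^2},\qquad a>0,$$
for some constant $c>0$. Since $D_Q\le1$,
$$\mathbb Ee^{c\lambda D_Q^4}\le1+c\lambda\,\mathbb E\big[D_Q^4e^{c\lambda D_Q^2}\big]\le1+O(1/\lambda).$$

If $Q$ meets the projection of $\mathcal K$, then $g\ge b$ at a point of $Q$, and Hölder continuity gives $\mathbb P\{X\in Q\}\gtrsim|Q|$. There are thus $O(\bar n/\lambda)$ such cubes, and their variables $D_Q$ are independent. Also, by (3),
$$10\lambda\varepsilon\ge(n^2\varepsilon^{2+d/s})^{1/2}\ge1.$$
Summing over these cubes,
$$\log\mathbb E\exp\Big(c\bar n\sum_Q|Q|D_Q^4\Big)\lesssim n/\lambda^2\lesssim n\varepsilon^2.$$
By Markov's inequality, $\sum_Q|Q|D_Q^4\lesssim\varepsilon^2+v/n\lesssim\varepsilon^2$ with probability at least $1-e^{-v}$. On this event $\|\Delta\|\lesssim\varepsilon$. ∎

**Lemma 13.** *We have $\rho+2^{-J}\rho^2\lesssim n/N$ and $0\le k_2\le k_0$. Blocks have volume $|V|\lesssim2^J/n\lesssim1/N$. If $J\ge1$, then $d>2s$ and $2^J\varepsilon\le1$.*

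*Proof.* If $k_*=k_0$, then $\rho\le2^d$. Otherwise $\rho\le2^d/(n\varepsilon^{d/s})$ and $2^{-J}\rho^2\le2\max\{\rho,\rho^2/T\}$. In both cases (3) gives the first claim. The claims on $k_2$ and $|V|$ follow from $1\le2^J\le\min\{n,\rho\}$.

If $J\ge1$, then $k_*>k_0$, so $n^{-1/2}\le\varepsilon<n^{-s/d}$. Hence $d>2s$, and $T\le1/\varepsilon$ in both models. ∎

For a block $V$ and an interval $I$, put $m_I=\sup_{x\in V}\mu(I\mid x)$. Let $\Gamma_j=\sum_{I\in\mathcal D_j}m_I^2$, omitting the interval $(\tau,\infty)$ in the bounded-density model.

**Lemma 14.** *For $0\le j\le J$, we have $\mathbb E\Gamma_j\lesssim2^{-j}$.*

*Proof.* In the bounded-density model this follows directly from Assumption 4.

In the general model, let $\bar\mu$ be the average of $\mu(\cdot\mid x)$ over $V$, with total mass $\bar g\le L$. We may assume $\bar g>0$. Since $2^J\le n^{s/(s+d)}$, we have $2^{-k_2s}\lesssim(2^J/n)^{s/d}\le2^{-J}$. Lemma 8 at level $k_2$ and the positivity of $\mu$ then give
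$$m_I\lesssim\bar\mu(I)+2^{-J}.$$
The number of cuts is $k=\min\{2^j-1,\xi\}$, where $\xi$ is Poisson with mean $\bar n|V|\bar g\ge2^J\bar g/10$. Given $k$, the ratios $\bar\mu(I)/\bar g$ are uniform spacings. Using $\mathbb E[1/(\xi+1)]\le1/\mathbb E\xi$, we obtain
$$\mathbb E\sum_I\bar\mu(I)^2=\bar g^2\,\mathbb E\frac2{k+2}\lesssim2^{-j}.$$
The remaining contribution is $O(2^j2^{-2J})=O(2^{-j})$. ∎

## Appendix C. Proof of Proposition 1

Assertion 3 is contained in Lemma 12.

*Proof of 1.* Condition on $S_1,S_2$. Since $S_3$ and $S_4$ are independent, the mean of $\hat G$ is obtained by replacing each estimate in (4) by its mean. Fubini's theorem and Lemmas 8 and 12 give
$$|G(\chi,\chi')|\lesssim\min\{\|\chi\|_*|\chi'|,\ |\chi|\,\|\chi'\|_*\}.$$
Hence $G(\nu_{k_*},\mu_{k_*})=G(\nu,\mu)+O(\varepsilon)$.

For $j<J$ and $I\in\mathcal D_{j+1}$, let $I^+$ be the part of the parent of $I$ lying to the right of $I$. Then
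$$G_j(\chi,\chi')=\sum_{I\in\mathcal D_{j+1}}\chi'(I^+)\int_{u\in I,\ u\le t}\hat H^{-2}d\chi,$$
so $|G_j(\chi,\chi')|\lesssim2^j\|\chi\|_*\|\chi'\|_*$. Put $\kappa_0=(d-2s)/(d+2s)$, which is positive if $J\ge1$. By Lemmas 8 and 13, the mean of the sum in (4) is bounded by a multiple of
$$\sum_{j<J}2^j2^{-2k(j)s}\le2^J\varepsilon^2\sum_{j<J}2^{-\kappa_0(J-j)}\lesssim\varepsilon.$$
Since $G(\nu,\mu)=\int_{u\le t}H\hat H^{-2}d\nu$, it follows that
$$\mathbb E[\tilde\Lambda\mid S_1,S_2]=\Lambda-\int_{u\le t}\frac{(\hat H-H)^2}{H\hat H^2}\,d\nu+O(\varepsilon)=\Lambda+O(\Delta).$$
Finally, $e^\Lambda=e^{\hat\Lambda}(1+\Lambda-\hat\Lambda)+O(|\hat\Lambda-\Lambda|^2)$, and (5) completes the proof.

*Proof of 2.* Let $k_0\le k,l\le k_*$. For $I\in\mathcal D_j$, let $\xi_I$ count the points of $S_3$ with time in $I$ and covariate in the level-$k$ cube of $x$. Define $\xi'_I$ similarly from $S_4$ at level $l$. Then
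$$|G_j(\hat\nu_k,\hat\mu_l)|\lesssim n^{-2}2^{(k+l)d}\sum_I\xi_I\xi'_I.$$
In the bounded-density model, the interval $(\tau,\infty)$ can be omitted because $t\le\tau$.

Given $S_2$, the counts are independent Poisson variables with means $p_I\le n2^{-kd}m_I$ and $p'_I\le n2^{-ld}m_I$. Each family of means sums to at most $L$. Therefore
$$\mathbb E\Big[\Big(\sum_I\xi_I\xi_I'\Big)^2\,\Big|\,S_2\Big]\le\Big(\sum_Ip_Ip_I'\Big)^2+\sum_I(p_I+p_I^2)(p_I'+p_I'^2)\lesssim\sum_Ip_Ip'_I.$$
Lemma 14 yields
$$\mathbb E[G_j(\hat\nu_k,\hat\mu_l)^2\mid S_1]\lesssim2^{-j}2^{(k+l)d}/n^2.\tag{6}$$

By bilinearity,
$$\hat G=G_J(\hat\nu_{k_*},\hat\mu_{k_*})+\sum_{j<J}\big\{G_j(\hat\nu_{k_*},\hat\mu_{k(j)})+G_j(\hat\nu_{k(j)},\hat\mu_{k_*})-G_j(\hat\nu_{k(j)},\hat\mu_{k(j)})\big\}.$$
By (6), the first term has second moment $O(2^{-J}\rho^2)$. The $j$-th bracket has second moment bounded by a multiple of
$$2^{-j}\rho\,2^{k(j)d}/n\lesssim2^{-j}\rho+2^{-J}\rho^2\,2^{-\kappa_0(J-j)}.$$
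The square roots form geometric series. Minkowski's inequality and Lemma 13 give $\mathbb E[\hat G^2\mid S_1]\lesssim n/N$.

The linear term of $\tilde\Lambda$ is at most $O(\rho)$ times a Poisson variable of mean at most $L/\rho$, so its second moment is $O(\rho)$. Since $\hat\Lambda$ is bounded, assertion 2 follows. ∎

## Appendix D. Proof of Proposition 2

All expectations are conditional on $S_1$. Only finitely many blocks meet the projection of $\mathcal K$. The variables $Z_V(\varphi)$ are independent, since each uses only the points of $S_2,\dots,S_5$ in its own block. Proposition 1 and $P_1\le P_{\mathcal K}$ give
$$\Big|\sum_V\mathbb EZ_V-P_{\mathcal K}\varphi\Big|\lesssim\|\Delta\|\,\|\varphi\|.$$

Write $Z_V=\sum_QZ_Q$, splitting the sum over the cubes $Q\in\mathcal Q_{k_0}$ contained in $V$. Since $\mathbb P\{X\in Q\}\le L/n$, the Poisson variance formula and the Cauchy-Schwarz inequality give
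$$\mathbb E[Z_Q^2\mid S_2,S_3,S_4]\lesssim\frac1n\int_{x\in Q}\hat w^2\varphi^2\,dP_1.$$
Thus $\mathbb EZ_Q^2\lesssim N^{-1}\int_{x\in Q}\varphi^2dP_1$ by Proposition 1.

Given $S_2$, the $Z_Q$ are independent, because all the levels in (4) are at least $k_0$. The conditional mean of $\hat w$ is bounded, so $\mathbb E[Z_V\mid S_2]^2\lesssim|V|\int_{x\in V}\varphi^2dP_1$. With Lemma 13, we get
$$\sum_V\mathbb EZ_V^2\le\sum_Q\mathbb EZ_Q^2+\sum_V\mathbb E\big[\mathbb E[Z_V\mid S_2]^2\big]\lesssim\|\varphi\|^2/N.$$
Apply Lemma 9 with $t=4v$, take a union bound over $\Phi$, and use assertion 3 of Proposition 1. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* If $v>n/6$, the bounds follow from $0\le R\le B^2$. Otherwise, with probability at least $1-4e^{-v}\ge1-\eta$, the subsamples are available and the conclusion of Proposition 2 holds for the set $\Phi$ under consideration.

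For $\check f_n$, take $\Phi=\{\ell_f:f\in\mathcal F\}$ and $z=1/(N\varepsilon)$. All deviations are $O(\varepsilon)$, which proves the second bound.

For $\hat f_n$, take the functions $\varphi_{\bar f,f}=\ell_{\bar f}-\ell_f+(\bar f-f)^2/20$. There are at most $|\mathcal F|^3$ of them, and $|\varphi_{\bar f,f}|\le3B|\bar f-f|$ on $\mathcal K$. The choice of $z_0$ and Young's inequality give
$$|\hat P_{z_0}\varphi_{\bar f,f}-P_{\mathcal K}\varphi_{\bar f,f}|\le\|\bar f-f\|^2/20+M_1\varepsilon^2,\qquad M_1\lesssim1.$$
Let $f^\circ$ be as in Lemma 10. For every $f\in\mathcal F$,
$$\begin{aligned}R(\hat f_n)-R(f)&\le\hat P_{z_0}\varphi_{\hat f_n,f}+M_1\varepsilon^2\le\max_{f'\in\mathcal F}\hat P_{z_0}\varphi_{f^\circ,f'}+M_1\varepsilon^2\\&\le\max_{f'\in\mathcal F}\big\{R(f^\circ)-R(f')+\|f^\circ-f'\|^2/10\big\}+2M_1\varepsilon^2\le2M_1\varepsilon^2.\qquad∎\end{aligned}$$

*Proof of Corollary 4.* The projection $\mathcal K_X$ of $\mathcal K$ has Lebesgue measure at most $1/b$. If it is null, there is nothing to prove. Each section $\mathcal K_x$ is bounded by Assumption 3. By the Jankov-von Neumann selection theorem, we can choose measurably, for almost every $x\in\mathcal K_X$, two points $y_1(x),y_2(x)\in\mathcal K_x$ at distance at least half the diameter of $\mathcal K_x$.

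Since $\ell_f-\ell_{f'}$ is affine in $y$, linear interpolation gives
$$\sup_{y\in\mathcal K_x}|\ell_f-\ell_{f'}|(y,x)\le2\sum_{i=1}^2|\ell_f-\ell_{f'}|(y_i(x),x).$$
Let $Q$ be the law of $(y_i(x),x)$ for $x$ uniform on $\mathcal K_X$ and $i$ uniform on $\{1,2\}$. Then
$$|R(f)-R(f')|\le(4L/b)\,\|\ell_f-\ell_{f'}\|_{L_2(Q)}.$$
Choose at most $(a_0n)^{v_0}$ elements of $\mathcal F$ whose losses form a $2/n$-net in $L_2(Q)$, and apply Theorem 3 to them. The discretization error is $O(1/n)=O(\varepsilon_n(v)^2)$. ∎

## Appendix F. Proof of Proposition 5

In this section implicit constants depend only on $(s,d)$. Cases 1, 2 and 3 refer to which term attains the minimum in (3).

### F.1 Scales

Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on its core. Let $\psi_Q$ be its rescaling to a cube $Q$.

Tile the cores of the $U_i$ by dyadic cubes $V$ of side $h_0\le q^{-1/d}/4$. Tile the cores of the $V$ by dyadic *cells* $Q$ of side $h\le h_0/4$. Let $\mathcal X$ be the union of the cores of the cells, and let $m$ be the smallest power of two with $m\ge h^{-s}$.

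In Case 1, take $h_0=q^{-1/d}/4$ and $h=h_0/4$.

In Cases 2 and 3, we have $n\varepsilon^{d/s}\le1$. Take $h\in(c_1\varepsilon^{1/s}/2,\,c_1\varepsilon^{1/s}]$, where $c_1\le1/32$ will be a small constant. Set $h_0=4h$ and $m_0=m$, except in Case 3 of the general model, which we call the *warped case*.

In the warped case, $n\varepsilon^{d/s}\le1/T$, so $q\le N\le n/T=n^{d/(s+d)}$. We may therefore take $h_0\in(n^{-1/(s+d)}/8,\,n^{-1/(s+d)}/4]$. Let $m_0\le m$ be the smallest power of two with $m_0\ge h_0^{-s}$.

In Case 3 of either model,
$$nh_0^d/m_0\le1,\qquad m_0/m^2\lesssim T\varepsilon^2.\tag{7}$$

### F.2 The law in a cell

Put $\mathsf O=(0,1]\cup(2,3]\cup(4,5]$ and $\mathsf E=(1,2]\cup(3,4]$. In the baseline law, $Y$ has density $1/20$ on $\mathsf O$, $C$ has hazard zero on $\mathsf O$, and both have hazard one elsewhere. This is well defined, because
$$\mathbb P\{Y>5\}=(0.95/e-0.05)/e-0.05>0.$$
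Let $p^0(u,\delta)$ be the density of $(\tilde Y,\delta)$ and $S^0$ the survival function of $\tilde Y$. On $\mathsf E$ we have $p^0(u,0)=p^0(u,1)=S^0(u)$ and $(S^0)'=-2S^0$.

Give each cell $Q\subset U_i$ an independent uniform sign $\sigma=\sigma_Q$, and put $\alpha=1/(200m)$. In Case 1, set instead $\sigma=1$ and $\alpha=0$. We define a density $p_Q=p^0(1+r_Q)$, with $r_Q=0$ beyond time 5.

**On $\mathsf E$.** Let $\iota=1$ on $(1,2]$ and $\iota=-1$ on $(3,4]$. In Cases 1 and 2, put $r_Q=(1-2\delta)\sigma\alpha\iota$.

In Case 3, split $\mathsf E$ into intervals $I$ of length $1/m$ and draw independent uniform signs $\omega_{Q,I}$. On $I$, put
$$\phi(u)=\omega_{Q,I}\sin(2\pi mu),\qquad\chi=-16\alpha\sigma\iota\phi,\qquad r_Q=\chi-\frac{\chi'}2+(1-2\delta)(1-\chi^2)\frac\phi8.$$
Then $|r_Q|\le0.08+0.26+0.125<1/2$, and $r_Q$ is $\omega_{Q,I}$ times a function that does not depend on $\omega$. The survival function is $S=S^0(1+\chi)$, so each $I$ keeps its mass. The censoring hazard is
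$$-\frac{S'}{2S}+(1-\chi)\frac\phi8.$$

In all three cases, the censoring hazard integrates to $1+\sigma\alpha$ over $(1,2]$ and to $1-\sigma\alpha$ over $(3,4]$.

**On $\mathsf O$.** Let $A=\{u\in\mathsf O:\cos(4\pi mu)>0\}$, and put
$$r_Q=\theta_i\,\sigma\,\kappa(u)\operatorname{sgn}\cos(4\pi mu).$$
Here $\kappa$ is one constant multiple of $\operatorname{sgn}(u-5/2)$ on $(2,3]$, and another on $(0,1]\cup(4,5]$. Each of the three intervals keeps its mass.

On $A$, the resulting density of $Y$ is $(1+\theta_i\sigma\kappa)/20$, multiplied by $e^{\sigma\alpha}$ on the middle interval. Let $a_{\rm mid}$ and $a_{\rm out}$ be the integrals of $(u-5/2)\kappa(u)$ over the middle and outer parts of $A$. Up to endpoints, $A$ is symmetric about $5/2$, so
$$\mathbb P\{Y\in A\}=\frac{1+e^{\sigma\alpha}/2}{20},\qquad\mathbb E\big[(Y-\tfrac52)\mathbb I\{Y\in A\}\big]=\frac{\theta_i\sigma(a_{\rm out}+a_{\rm mid}e^{\sigma\alpha})}{20}.$$
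In Case 1, choose $a_{\rm out}=0$ and $a_{\rm mid}=3\gamma/2$. Otherwise choose
$$a_{\rm mid}=\gamma\,\frac{2+\cosh\alpha}{2\sinh\alpha},\qquad a_{\rm out}=\frac\gamma2\sinh\alpha-a_{\rm mid}\cosh\alpha.$$
Then $\mathbb E[Y\mid Y\in A]=5/2+\gamma\theta_i$, whatever the hidden signs. We have $|\kappa|\lesssim\gamma$ in Case 1 and $|\kappa|\lesssim\gamma m\lesssim c_0c_1^{-s}$ otherwise. Once $c_1$ is fixed, we take $c_0$ small enough that $|\kappa|\le1/2$.

For each $\delta$,
$$\sup_t\Big|\int_t^\infty(p_Q-p^0)(u,\delta)\,du\Big|\lesssim1/m.\tag{8}$$
On $\mathsf O$ this follows from periodicity. On $\mathsf E$ it is immediate in Cases 1 and 2. In Case 3, it follows from $|S-S^0|\lesssim1/m$ and $|\int_IS^0(1-\chi^2)\phi|\lesssim m^{-2}$.

### F.3 The prior

Fix a smooth compactly supported density $g$ equal to $1/2$ on $[0,1]^d$. Given $X=x$, draw $(\tilde Y,\delta)$ with density
$$p^0+\sum_Q\psi_Q(x)(p_Q-p^0).$$
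If $X\in V$ and $\tilde Y\in\mathsf E$, *flag* the observation with probability $\psi_V(X)$. In Case 3, split $\mathsf E$ into intervals $I_0$ of length $1/m_0$, and call the flagged observations in $V\times I_0$ a *group*.

In the warped case only, we also move the flagged times. Cut each $I_0$ into $D\ge n$ equal pieces. Independently for each $(V,I_0)$, draw $(t_j)$ from Lemma 11. Let $\mathcal T_V$ map the $j$-th piece, by an increasing affine map, onto the $t_j$-th of $D'$ equal pieces of $I_0$. Outside $\mathsf E$, and in all other cases, let $\mathcal T_V$ be the identity. Flagged times are replaced by their images.

Since $\psi_V=1$ on the cells, the conditional law at $x\in V$ is
$$p^0+\psi_V(x)(\mathcal T_Vp^0-p^0)+\sum_{Q\subset V}\psi_Q(x)\,\mathcal T_V(p_Q-p^0),\tag{9}$$
where $\mathcal T_V$ acts by push-forward. It is the observed law of conditionally independent variables $Y$ and $C$ whose hazards are its two cause-specific hazards. The signs and the maps $\mathcal T_V$ define the prior.

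The maps are strictly increasing and send each $I_0$ into itself. In the warped case, the tails of $\mathcal T_Vp^0-p^0$ are therefore $O(1/m_0)=O(h_0^s)$. By (8), the tails of $\mathcal T_V(p_Q-p^0)$ are $O(h^s)$. The bumps at each scale have disjoint supports, so (9) satisfies Assumption 2 with a constant $L_0$.

On $A\times\mathcal X$ we have $H\ge S^0(5)/2=:b_0$. Assumption 4 holds whenever there is no warping. Increasing maps leave the integrated hazards over $(1,2]$ and $(3,4]$ unchanged, so assertion 1 follows from F.2.

### F.4 Reduction to ranks

In the warped case, the *reduced data* are the observations and their flags, with the times in each group replaced by their ranks and the label $I_0$. From the reduced data, simulate a sample as follows. For each group, draw a fresh copy of $(t_j)$, and give the point of rank $j$ a uniform time in the $t_j$-th small piece of $I_0$. Let $\mathbb Q_\theta$ be the law of this sample.

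To compare $\mathbb Q_\theta$ with $\mathbb P_\theta$, redraw each flagged time uniformly within its piece before warping or ranking. There are finitely many unwarped densities, and their averages over the pieces converge in $L_1$ as $D\to\infty$. The redrawing thus changes both laws by $o(1)$ in total variation.

With probability $1-o(1)$, no two observations share a piece. Given distinct piece indices, Lemma 11 shows that the two constructions differ by at most $\zeta'$ for each of the at most $n$ nonempty groups. Taking $D$ large and $\zeta'$ small makes the total distance at most $\zeta$.

In the other cases, the reduced data are the observations and their flags, and $\mathbb Q_\theta=\mathbb P_\theta$. By the data processing inequality, it remains to bound the divergence of the reduced data.

### F.5 The divergence

Let $\theta$ and $\theta'$ differ in coordinate $i$. In Case 1 the observations are i.i.d., and the divergence is $O(n\gamma^2/q)=O(c_0^2v/q)$.

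In Cases 2 and 3, take a Poisson number of observations with mean $n$. The divergence is nondecreasing in the sample size, and this number is at least $n$ with probability at least $1/2$. The divergence for $n$ observations is therefore at most twice the Poissonized one.

Call a cell *occupied* if it contains an observation with time in $\mathsf O$. Occupancy is independent of the signs, since $r_Q$ preserves the mass of $\mathsf O$. For a cell $Q\subset U_l$, reveal $\theta_l\sigma_Q$ if it is occupied, and $\sigma_Q$ otherwise. This can only increase the divergence.

The observations in $\mathsf O$ depend on the signs only through $\theta_l\sigma_Q$. Their joint law with the revealed signs is thus the same under $\theta$ and $\theta'$. Conditionally on them, the two hypotheses assign opposite values to $\sigma_Q$ on the set $\mathcal C$ of occupied cells in $U_i$, and equal values elsewhere. We have $\mathbb E|\mathcal C|\le n/q$. By the chain rule, only the conditional divergence of the observations in $\mathsf E$ remains.

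**Case 2.** These observations form Poisson processes whose intensities differ by a factor $1+O(\alpha)$ on the cells of $\mathcal C$. The expected divergence is at most a multiple of
$$\frac nq\,nh^d\alpha^2\lesssim c_1^d\,\frac{n^2\varepsilon^{2+d/s}}q=c_1^d\,\frac vq.$$

**Case 3.** The law of the unflagged observations does not depend on the signs. The groups are conditionally independent, since they involve disjoint sets of signs $\omega$.

Fix a group $(V,I_0)$. Take as reference the Poisson process with intensity $ng\psi_Vp^0$ on it. Its size $k$ has bounded mean by (7), and the perturbation preserves this mean. The likelihood ratio is therefore
$$\mathcal L=\mathbb E_\omega\prod_{j=1}^k\Big(1+\sum_Q\psi_Q(X_j)\,r_Q(\tilde Y_j,\delta_j)\Big)\in[2^{-k},2^k].$$
It factorizes over the pairs $(Q,I)$, and a pair containing at most one point contributes the factor one. The ratios under the two hypotheses thus agree unless both of the following events occur:

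- $F_1$: two points lie in the same cell of $\mathcal C$;
- $F_2$: two times lie in the same interval $I$.

Under the reference law and given $k$, the times are i.i.d. with density proportional to $S^0$ on $I_0$, and are independent of the $(X_j,\delta_j)$. The event $F_2$ depends only on their order statistics, which are independent of the ranks. Its probability given the reduced data is therefore $O(k^2m_0/m)$ in the warped case. In the bounded-density model this bound is trivial, as $m_0=m$.

The likelihood ratios $\bar{\mathcal L},\bar{\mathcal L}'$ of the reduced data are conditional expectations of the full ratios under the reference law. Hence
$$|\bar{\mathcal L}-\bar{\mathcal L}'|\lesssim2^kk^2\,\frac{m_0}m\,\mathbb I_{F_1},\qquad\bar{\mathcal L}'\ge2^{-k}.$$
Let $\mathcal C_V$ be the set of cells of $\mathcal C$ in $V$. Bounding the divergence by the $\chi^2$ distance, the group contributes at most a multiple of
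$$\Big(\frac{m_0}m\Big)^2\,\mathbb E\big[8^kk^4\mathbb I_{F_1}\big]\lesssim\Big(\frac{m_0}m\Big)^2|\mathcal C_V|\Big(\frac{nh^d}{m_0}\Big)^2\,\mathbb E\big[8^{k+2}(k+2)^4\big]\lesssim|\mathcal C_V|\Big(\frac{nh^d}m\Big)^2.$$
The first inequality bounds $\mathbb I_{F_1}$ by the number of pairs sharing a cell of $\mathcal C_V$, and applies Mecke's formula. Summing over $V$ and over the $2m_0$ intervals $I_0$, and using (7), the expected divergence is at most a multiple of
$$\frac{n^3h^{2d}m_0}{q\,m^2}\lesssim c_1^{2d}\,\frac{n^3\varepsilon^{2+2d/s}T}q=c_1^{2d}\,\frac vq.$$

Choosing first $c_1$ and then $c_0$ small proves assertion 2. ∎

## Appendix G. Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* We apply Proposition 5 with parameters $q\le v'\le n$ chosen below, and $\gamma=c_0\varepsilon_n(v')$. Let
$$\mathcal F=\Big\{\tfrac52+\gamma\sum_i\theta_i\mathbb I_{U_i}:\theta\in\{\pm1\}^q\Big\}.$$
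Given a rule $\hat f$, let $\hat\theta_i$ indicate which of $5/2\pm\gamma$ is closer to $\hat f$ in $L_2(\mathcal X\cap U_i)$. Let $W$ be the fraction of coordinates with $\hat\theta_i\ne\theta_i$. By assertion 1 of Proposition 5, the excess risk is at least a constant times $\gamma^2W$.

For the second claim, use the class $\{5/2+\sum_i\theta_i\mathbb I_{U_i}\}$, and let $\hat\theta$ index the selected element. Since $(1+\gamma)^2-(1-\gamma)^2=4\gamma$, the excess risk is at least a constant times $\gamma W$.

It therefore suffices to show that $\mathbb P_\theta\{W\ge1/8\}>\eta$ for some $\theta$, with $v'\gtrsim\min\{n,v\}$. Indeed, (2) then gives $\gamma\gtrsim\min\{1,\varepsilon_n(v)\}$, and some law in the support of the prior satisfies the same probability bound.

Suppose $F\ge1/\eta$. Let $v'=q$ be the largest power of $2^d$ not exceeding $\min\{n,\log_2F\}$, and take $\zeta=0.01$. By Pinsker's inequality, neighbouring laws $\mathbb P_\theta$ are within total variation distance $0.1$. For uniform $\theta$, this gives $\mathbb EW\ge0.45$, and hence $\mathbb P\{W\ge1/8\}>1/3$.

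Suppose $F<1/\eta$. Take $q=1$ and $v'=\min\{n,\log(1/\eta)\}$. The Bretagnolle-Huber inequality states that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. Under one of the two laws $\mathbb P_\theta$, the error probability is thus at least $\eta^{1/100}/4-\zeta$. This exceeds $\eta$ for small $\zeta$. ∎

*Proof of Corollary 7.* Let $v\in[1,n]$ solve $v=\varepsilon_n(v)^{-d/\beta}$, and put $\varepsilon=\varepsilon_n(v)$. By (3), $\varepsilon^2$ has the stated order.

The Hölder ball has a uniform $\varepsilon$-net on $[0,1]^d$ of log-cardinality $O(v)$. After adding $5/2$, one element $f$ of the net satisfies $R(f)-R(f^\star)\le\varepsilon^2$. Theorem 3 gives the upper bound.

For the lower bound, let $q$ be the largest power of $2^d$ not exceeding $v$, and take $\gamma=c\varepsilon$ with $c$ small. Since $\gamma q^{\beta/d}\le c$, the functions $\gamma\sum_i\theta_i\psi_{U_i}$ lie in $\mathcal H_{\beta,1}$. They agree with $f^\star-5/2$ on $\mathcal X$. The preceding argument with $v'=q$ gives excess risk at least a constant times $\varepsilon^2$, with probability greater than $1/3$. ∎

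## References

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

G. Ausset, S. Clémençon and F. Portier. Empirical risk minimization under random censorship: theory and practice. arXiv:1906.01908, 2019. Journal version: *JMLR*, 23(5):1–59, 2022.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 23, 1995.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 51, 2023.

Y. Goldberg. Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991, 2019.

N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418, 2022.

S. K. Jakobsen. A numbers-on-foreheads game. arXiv:1502.02849, 2015.

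E. Kennedy, S. Balakrishnan, J. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52, 2024.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 1996.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

S. Mendelson. An unrestricted learning procedure. *J. ACM*, 66, 2019.

W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

J. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, Birkhäuser, 1992.

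J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.*, 3, 2009.

D. Rubin and M. van der Laan. A doubly robust censoring unbiased transformation. *Int. J. Biostat.*, 3, 2007.

O. L. Sandqvist. A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, 2024.

W. Stute. Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.*, 45, 1993.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

A. Ying. Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739, 2023.
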